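\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{property}{Property}[section]

\title{On Over-parametrization in Quadratic Networks:\\ A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Du and Lee on shallow networks with quadratic activation. With $k$ hidden nodes, $n$ samples and $k(k+1)/2>n$, the theorem says that an arbitrarily small random perturbation of the training loss almost surely makes every local minimum global and every saddle strict. The earlier proofs we know rely on the dimension of the set of low-rank symmetric matrices. We replace that geometry by a one-line identity, obtained by subtracting the first-order conditions of two perturbations. The rest of the proof uses only calculus, the volume of a cube and Fubini's theorem. The identity also gives an explicit failure probability, which covers perturbations taking finitely many values.
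\end{abstract}

\section{Introduction}
\label{sec:intro}

Wide neural networks are routinely trained by local search, although their losses are not convex. For shallow networks with quadratic activation, Du and Lee~\cite{DL} explained why a width of $\sqrt{2n}$ is already enough for $n$ samples. Their explanation has two parts.
\begin{itemize}
\item \textbf{Optimality}: A rank-deficient weight matrix with zero gradient and positive semidefinite Hessian is a global minimum. This is a short calculation.
\item \textbf{Rank deficiency}: After a random perturbation of the loss, every critical point is rank deficient. This is the harder part, and it has been proved with the dimension theory of manifolds or algebraic varieties.
\end{itemize}

In this paper we show that the second part is a short calculation too. The network has a weight matrix $W\in\R^{k\times d}$ with rows $w_1,\dots,w_k$, and computes
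\[
f(x,W)=\sum_{j=1}^k\langle w_j,x\rangle^2=x^\top W^\top Wx .
\]
For samples $(x_i,y_i)\in\R^d\times\R$, a loss $\ell$ and a weight decay parameter $\lambda$, the training objective is
\[
L(W)=\frac1n\sum_{i=1}^n\ell\big(f(x_i,W),y_i\big)+\frac\lambda2\norm{W}_F^2 .
\]
Its perturbation by a symmetric matrix $C$ is
\[
L_C(W)=L(W)+\langle C,W^\top W\rangle .
\]
Throughout we write $\tau=k(k+1)/2$.

\subsection{Main Contributions}

\paragraph{One Identity Gives Rank Deficiency.}
The gradient of $L_C$ vanishes when $WS=0$, where $S$ is a symmetric matrix built from $C$ and the $n$ derivatives of the sample losses. Suppose a second perturbation $C'$ has a critical point $W'$, so that $W'S'=0$. Then
\begin{equation}
W(S-S')W'^\top=0 .\label{eq:idea}
\end{equation}
When $W$ and $W'$ have rank $k$, we row reduce them. Equation~\eqref{eq:idea} then says that a $k\times k$ block of $C$, with the other entries held fixed, is a Lipschitz function of $n$ numbers. The block has $\tau>n$ free entries, so almost no block arises in this way. This gives the theorem of Du and Lee at full strength.

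\paragraph{Finite Precision Suffices.}
The same subtraction works when $WS$ is small instead of zero. For Lipschitz losses it yields an explicit failure probability, even when $C$ has no density. This is a by-product, and the main proof does not use it.

Both results come from the following observation.
\begin{center}
\emph{A full-rank critical point ties $k(k+1)/2$ entries of the perturbation to only $n$ numbers.}
\end{center}

\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:opt} states the landscape theorems and compares our proof with the earlier ones. Section~\ref{sec:finite} states the quantitative version. All proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\subsection{Related Works}

The threshold $\tau>n$ goes back to the rank bounds of Barvinok~\cite{Bar} and Pataki~\cite{Pat} for semidefinite programs. The optimality of rank-deficient points was developed by Burer and Monteiro~\cite{BM} and Journ\'ee et al.~\cite{JBAS}. Du and Lee quote a version of it from Haeffele et al.~\cite{HYV}. Our Lemma~\ref{lem:opt} is this known argument, included to keep the paper self-contained; see also \cite[Proposition~3.1 and Corollary~3.2]{BVB20}. Quadratic networks with squared loss and width at least the input dimension were studied by Soltanolkotabi et al.~\cite{SJL}.

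Boumal, Voroninski and Bandeira~\cite{BVB16,BVB20} discovered that a generic cost matrix forces rank deficiency, and proved it by counting dimensions. Du and Lee~\cite{DL} and, concurrently, Bhojanapalli et al.~\cite{BBJN} carried that argument over to unconstrained objectives. The shortest version we know is due to Cifuentes~\cite{Cif}, who removes the Riemannian optimization from~\cite{BVB20} and keeps the dimension count. The recent account of McRae and Zhang~\cite[Section~2.2]{MZ} also describes the result through dimension counting. For smooth semidefinite programs with $n$ constraints, Waldspurger and Waters~\cite{WW} relax the condition to $\tau+k>n$ using Sard's theorem. Examples in \cite{BBJN,OSV} show that genericity cannot be dropped in closely related problems.

Approximate critical points are treated by Bhojanapalli et al.~\cite{BBJN} at a larger rank. Cifuentes and Moitra~\cite{CM} reach $\tau>n$ by combining a net over the Lagrange multipliers with a volume bound for tubes around varieties. We borrow the use of such a net.

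Our other ingredients also have precedents. Equation~\eqref{eq:idea} is the computation that proves orthogonality of the eigenvectors of a symmetric matrix. That one block of a low-rank matrix can be recovered from the others is familiar from Schur complements. Selecting $k$ coordinates from a family of almost-null vectors and conditioning on the other entries is a device of random matrix theory; see Nguyen~\cite{Ngu}. Counting cubes is the textbook way to show that a Lipschitz image in a space of higher dimension is null. Our contribution is to use~\eqref{eq:idea} to pass directly from the first-order condition to a Lipschitz bound. We have not seen this step in earlier proofs.

\section{Preliminaries}
\label{sec:pre}

Let $\Sym^d$ be the space of real symmetric $d\times d$ matrices, with $\langle A,B\rangle=\tr(AB)$. Lebesgue measure on $\Sym^d$ refers to the entries on and above the diagonal. We write $\norm{\cdot}_2$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_\infty$ for the largest absolute entry. For $J\subseteq\{1,\dots,d\}$, the matrix $W_J$ consists of the columns of $W$ indexed by $J$, and $C_{JJ}$ is the $J\times J$ block of $C$.

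The data and $\lambda\in\R$ are arbitrary and fixed. The loss $\ell$ is convex and $C^2$ in its first argument, with derivative $\ell'$. Rescaling $\ell$ covers the normalization $1/(2n)$ that appears in the statements of~\cite{DL}.

A \emph{saddle} is a critical point that is not a local minimum. Following~\cite{DL}, we aim for two properties of the objective.
\begin{property}\label{prop:local}
Every local minimum is a global minimum.
\end{property}
\begin{property}\label{prop:saddle}
At every saddle, the Hessian has a negative eigenvalue.
\end{property}
Call a point \emph{second-order critical} if the gradient there is zero and the Hessian is positive semidefinite. Both properties hold if all such points are global minima. Indeed, a local minimum is second-order critical, and a saddle is never a global minimum.

Finally, $L_C(W)=F(W^\top W)$ for the convex function
\[
F(M)=\frac1n\sum_{i=1}^n\ell(x_i^\top Mx_i,y_i)+\Big\langle C+\frac\lambda2I,\,M\Big\rangle,\qquad M\in\Sym^d .
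\]
For $v\in\R^n$ define
\[
S(C,v)=C+\frac\lambda2I+\sum_{i=1}^nv_ix_ix_i^\top .
\]
The chain rule gives
\begin{equation}
\nabla F(W^\top W)=S(C,v),\qquad \nabla L_C(W)=2WS(C,v),\qquad\text{where } v_i=\tfrac1n\ell'\big(f(x_i,W),y_i\big).\label{eq:grad}
\end{equation}

\section{Width Removes Spurious Minima}
\label{sec:opt}

We state both landscape theorems of Du and Lee. The first needs no perturbation.

\begin{thm}[{\cite[Theorem 3.1]{DL}}]\label{thm:wide}
If $k\ge d$, then $L$ has Properties~\ref{prop:local} and~\ref{prop:saddle}.
\end{thm}

The second is their main result. It applies in particular whenever $k\ge\sqrt{2n}$.

\begin{thm}[{\cite[Theorem 3.2]{DL}}]\label{thm:main}
Let $k(k+1)/2>n$. Let $C$ be a random positive semidefinite matrix with $\norm{C}_F\le\delta$ that has a density on $\Sym^d$. With probability one, $L_C$ has Properties~\ref{prop:local} and~\ref{prop:saddle}. Moreover, every global minimizer $\widehat W$ of $L_C$ satisfies
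\[
L(\widehat W)\le L(W^*)+\delta\norm{W^*}_F^2
\]
for every $W^*\in\R^{k\times d}$, and in particular for every minimizer of $L$.
\end{thm}

The arguments in \cite{BBJN,BVB20,Cif,DL} all start by noting that a critical point of rank $k$ forces $\rank S(C,v)\le d-k$. They are short on the page because they then invoke three facts:
\begin{enumerate}
\item[(a)] the symmetric matrices of rank at most $d-k$ form a variety, or a finite union of manifolds, of codimension $\tau$ (Cifuentes cites~\cite{HS} for this);
\item[(b)] adding a subspace of dimension $n$ to this set raises its dimension by at most $n$;
\item[(c)] the resulting set, having less than full dimension, has measure zero.
\end{enumerate}
We neither quote nor reprove (a) and (b). We never parametrize the low-rank matrices or split them by rank, and the rank of $S(C,v)$ does not appear in our proof. A single matrix multiplication takes the place of these steps. What is left is the count of cubes that an elementary proof of (c) needs anyway, so the whole argument is about as long as a proof of (c) alone.

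\section{Finite Precision Suffices}
\label{sec:finite}

A perturbation stored in a computer has no density, so Theorem~\ref{thm:main} does not apply to it. The next result does. Let $s_k(W)$ be the $k$-th largest singular value of $W$.

\begin{thm}\label{thm:quant}
Suppose $k\le d$, $|\ell'|\le G$ and $\norm{x_i}_2\le b$ for all $i$, where $G,b>0$. Fix an integer $m\ge1$ and put $\varepsilon=Gb^2/m$. Let $C\in\Sym^d$ have independent entries on and above the diagonal. Suppose each entry falls in any given closed interval of length $4d\varepsilon$ with probability at most $p$. Then, with probability at least $1-\binom dk m^np^\tau$,
\begin{equation}
\norm{\nabla L_C(W)}_2\ge2\varepsilon\,s_k(W)\qquad\text{for all }W\in\R^{k\times d},\label{eq:quant}
\end{equation}
and $L_C$ has Properties~\ref{prop:local} and~\ref{prop:saddle}.
\end{thm}

If the entries have bounded densities, the failure probability is $O(\varepsilon^{\tau-n})$ as $\varepsilon\to0$. Cifuentes and Moitra~\cite[Theorem~3.5]{CM} obtain this exponent for semidefinite programs from tube volumes.

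For a discrete example, take $C=\gamma(dI+E)$ with $\gamma=\delta/(2d^{3/2})$, where $E\in\Sym^d$ has independent entries on and above the diagonal, each uniform on $\{1/q,2/q,\dots,1\}$. Since $\norm{E}_2\le\norm{E}_F\le d$, we have $C\succeq0$ and $\norm{C}_F\le\delta$. Let $m$ be the least integer greater than $4dGb^2q/\gamma$. Then $4d\varepsilon<\gamma/q$, so we may take $p=1/q$. The failure probability is $O(q^{n-\tau})$ as $q\to\infty$, and it tends to zero under the same condition $\tau>n$.

\section{Proofs}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

Theorem~\ref{thm:wide} follows from the next lemma with $C=0$.

\begin{lem}\label{lem:opt}
Let $C\in\Sym^d$, and let $W$ be a second-order critical point of $L_C$. If $\rank W<k$, or if $k\ge d$, then $W$ is a global minimum.
\end{lem}

\begin{proof}
Put $S=\nabla F(W^\top W)$, so that $WS=0$ by~\eqref{eq:grad}. We first show $S\succeq0$. If $\rank W<k$, choose a unit vector $z\in\R^k$ with $z^\top W=0$. For every $u\in\R^d$,
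\[
L_C(W+tzu^\top)=F(W^\top W+t^2uu^\top).
\]
The second derivative at $t=0$ is $2u^\top Su$, and it is nonnegative by assumption. In the remaining case $\rank W=k=d$, so $W$ is invertible and $S=0$.

Convexity of $F$ now gives, for every $V\in\R^{k\times d}$,
\[
L_C(V)-L_C(W)\ge\langle S,V^\top V-W^\top W\rangle=\tr(VSV^\top)\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Call $(W,v)\in\R^{k\times d}\times\R^n$ a \emph{witness} for $C$ if $\rank W=k$ and $WS(C,v)=0$. No other relation between $W$ and $v$ is required.

\begin{lem}\label{lem:null}
If $\tau>n$, then almost every $C\in\Sym^d$ has no witness.
\end{lem}

\begin{proof}
Row reduction of $W$ preserves witnesses, so we may require $W_J=I_k$ for some set $J$ of $k$ columns. Fix $J$ and an integer $R\ge1$. Let $\B$ be the set of matrices $C$ that have a witness with
\[
W_J=I_k,\qquad \norm{W}_\infty\le R,\qquad \norm{v}_\infty\le R .
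\]
These conditions define a compact set of pairs $(W,v)$, so $\B$ is closed. There are countably many choices of $(J,R)$, so it suffices to show that $\B$ is null.

Let $C,C'\in\B$ agree outside the $J\times J$ block, with such witnesses $(W,v)$ and $(W',v')$. We have $WS(C,v)=0$ and, by symmetry, $S(C',v')W'^\top=0$. Since $W_J=W'_J=I_k$, it follows that
\begin{equation}
0=W\big(S(C,v)-S(C',v')\big)W'^\top=(C_{JJ}-C'_{JJ})+\sum_{i=1}^n(v_i-v'_i)(Wx_i)(W'x_i)^\top .\label{eq:key}
\end{equation}
Hence $\norm{C_{JJ}-C'_{JJ}}_\infty\le K\norm{v-v'}_\infty$, where $K=dR^2\sum_i\norm{x_i}_2^2$.

Now fix the entries outside the block. This leaves a slice of $\B$ in $\R^\tau$. Cut $[-R,R]^n$ into $m^n$ cubes of side $2R/m$. By the last inequality, the points of the slice having a witness with $v$ in one given cube lie in a cube of side $2KR/m$. The slice therefore has measure at most $m^n(2KR/m)^\tau$, which tends to $0$ as $m\to\infty$. Every slice is null, so $\B$ is null by Fubini's theorem.
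\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $C$ has a density, Lemma~\ref{lem:null} shows that it almost surely has no witness. By~\eqref{eq:grad}, every critical point of $L_C$ then has rank less than $k$. By Lemma~\ref{lem:opt}, every second-order critical point is a global minimum, which gives both properties. Finally $0\preceq C\preceq\delta I$, so
\[
L(\widehat W)\le L_C(\widehat W)\le L_C(W^*)\le L(W^*)+\delta\norm{W^*}_F^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

We repeat the subtraction~\eqref{eq:key} with approximate null vectors.

\begin{proof}
Suppose~\eqref{eq:quant} fails at $W$, and let $v$ be as in~\eqref{eq:grad}. Then $\norm{WS(C,v)}_2<\varepsilon s_k(W)$. So $W$ has rank $k$, and every vector $w=W^\top z$ in its row space satisfies
\[
\norm{S(C,v)w}_2\le\varepsilon s_k(W)\norm{z}_2\le\varepsilon\norm{w}_2 .
\]
Cut $[-G/n,G/n]^n$ into $m^n$ equal cubes, and let $g$ be the center of one that contains $v$. Then $\norm{v-g}_\infty\le G/(nm)$, so $\norm{S(C,g)-S(C,v)}_2\le Gb^2/m=\varepsilon$.

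Choose a set $J$ of $k$ columns that maximizes $|\det W_J|$. By Cramer's rule, all entries of $W_J^{-1}W$ lie in $[-1,1]$. Its rows, viewed as vectors $r_a\in\R^d$ indexed by $a\in J$, therefore satisfy
\begin{equation}
(r_a)_c=\mathbf 1\{a=c\}\ \text{ for }c\in J,\qquad \norm{r_a}_2\le\sqrt d,\qquad \norm{S(C,g)r_a}_2\le2\varepsilon\sqrt d .\label{eq:rows}
\end{equation}

Let $\B(J,g)$ be the closed set of all $C$ that admit vectors satisfying~\eqref{eq:rows}. Suppose $C,C'\in\B(J,g)$ agree outside the $J\times J$ block, with vectors $r_a$ and $r'_a$. For $a,c\in J$,
\[
|C_{ac}-C'_{ac}|=\big|r_a^\top\big(S(C,g)-S(C',g)\big)r'_c\big|\le2\cdot2\varepsilon\sqrt d\cdot\sqrt d=4d\varepsilon .
\]
Once the entries outside the block are fixed, membership in $\B(J,g)$ thus confines each of the $\tau$ free entries of the block to an interval of length $4d\varepsilon$. By independence, $\B(J,g)$ has probability at most $p^\tau$. A union bound over the $\binom dkm^n$ pairs $(J,g)$ proves that~\eqref{eq:quant} holds with the stated probability.

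When~\eqref{eq:quant} holds, every critical point has $s_k(W)=0$, and Lemma~\ref{lem:opt} gives both properties.
\end{proof}

\section{Conclusion and Future Works}
\label{sec:con}

We proved the landscape theorems of Du and Lee by comparing the first-order conditions of two perturbations that differ in one block. The comparison removes the geometry of low-rank matrices from the proof and extends to discrete perturbations. The generalization bounds of~\cite{DL} are independent of these theorems, and we have not revisited them.

Lemma~\ref{lem:null} uses only the first-order condition. It would be interesting to know whether adding the Hessian to the comparison gives an equally elementary route to the condition $\tau+k>n$ of Waldspurger and Waters.

\end{document}
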